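# CHOOSING AMONG ARBITRARY ESTIMATORS UNDER HIDDEN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Cross-validation can be repaired for dependent data by leaving out the observations that depend on the one being predicted, provided one knows which they are. This paper determines what is lost when one does not. The $n$ observations are identically distributed with bounded responses, and they have a dependency graph of degree less than a known $d\ge2$. Among a fixed number of arbitrary learning rules, an unknown one has excess risk at most $N^{-a}$ on random subsamples of each size $N\le n/d$. If the graph is known, the optimal rate is $(n/d)^{-a}$. If it is hidden, the best rate that any method can guarantee for all lists of rules is $(n/d)^{-2a/(2+a)}$ in regression ($0<a\le1$) and $(n/d)^{-a/(1+a)}$ in classification ($0<a\le1/2$). A relative of partitioned cross-validation attains these rates without knowing $a$. The lower bound needs only two rules and dependence within pairs.

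*AMS subject classifications.* Primary 62G08; secondary 62C20.

*Key words and phrases.* Cross-validation, partitioned cross-validation, dependency graph, leakage, oracle inequality, minimax rate.

## 1. Introduction

Cross-validation is widely used because it requires no analysis of the estimators being compared. For independent observations with bounded responses, it selects from any finite list an estimator that is nearly as good as the best one. See Györfi, Kohler, Krzyżak and Walk (2002, Chapter 7) and van der Vaart, Dudoit and van der Laan (2006). In particular, if each of two models can be estimated at a given nonparametric rate, then so can their union.

Dependence destroys this guarantee, because an estimator is rewarded for reproducing the errors of the validation points. Chu and Marron (1991) quantified the effect for the bandwidth of a kernel estimator and compared two remedies. Modified cross-validation (MCV) leaves out the $2l+1$ observations nearest in time to the one being predicted. Partitioned cross-validation (PCV), due to Marron (1987), thins the data into $g$ subgroups. They showed that the bias of the MCV bandwidth disappears as $l$ grows, whereas that of the PCV bandwidth in general does not.

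Much of the later work uses, as MCV does, some knowledge of where the dependence lies. Burman, Chow and Nolan (1994) and Hall, Lahiri and Polzehl (1995) use the time order. De Brabanter, Cao, Gijbels and Opsomer (2018) use distances between design points, and Rabinowicz and Rosset (2022) use a covariance model. Such knowledge is often missing. Records of one patient may be unlinked, the order of the runs may be lost, or the data may contain undetected near-duplicates.

Barnes and Dubrawski (2019) estimate the prediction error in such situations, given an approximate clustering whose mistakes occur at random. Young (2026) shows in a block model that random folds are inconsistent for a rule that memorizes, and analyzes folds which follow the blocks. Balkus, Laith and Hejazi (2026) argue that correlation can often be ignored for the different purpose of cross-fitting. These works leave open whether any method retains the guarantee of cross-validation when the dependence is sparse but its location is unknown.

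We show that none does, and we find the guarantee that takes its place. Suppose that each observation depends on at most one other, and that one of two regression estimators converges at the rate $n^{-4/5}$. If the dependent pairs are known, this rate can be attained. If they are hidden, the optimal rate for the worst two estimators is $n^{-4/7}$. The lower bound covers every function of the data, including those that make full use of the definitions of the two estimators. To our knowledge, neither this separation nor the matching upper bound was known.

The upper bound comes from thinning, the remedy that Chu and Marron found to be biased. Random thinning weakens dependence without locating it. We fit each estimator on three random subgroups and validate the median of the three fits. The disagreement among the fits gives an observable bound on the leakage, and this bound allows $g$ to be chosen from the data.

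Several ingredients are borrowed. Medians of fits on disjoint subsamples are familiar from robust and private estimation [Nissim, Raskhodnikova and Smith (2007)]. Leung (2022) uses random resampling for inference on means under unknown dependence. Lemma 2 is the coloring argument of Janson (2004). Our lower bound uses a broken sample in the sense of DeGroot, Feder and Goel (1971), and the identity behind it is an instance of the mean value theorem of Ásgeirsson (1937).

Section 2 describes the model and the selector, and Section 3 states the results. Section 4 gives the example behind the lower bound. Section 5 contains the proofs.

## 2. Regression model and selectors

The observations are $Z_j=(X_j,Y_j)$, $j=1,\dots,n$, with $Y_j\in[0,1]$. Let $P_j$ be the law of $Z_j$, let $P=n^{-1}\sum_jP_j$, and let $P_n$ denote the empirical distribution. (A subscript $j$ always refers to a marginal law.) Integrals are written $Pf$, with $f$ held fixed even when it is computed from the data. The regression function is $m(x)=E_P(Y\mid X=x)$.

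Two problems, indexed by $q$, are treated together. In *regression* ($q=2$), predictors take values in $[0,1]$ and the best predictor is $f^*=m$. In *classification* ($q=1$), responses and predictors take values in $\{0,1\}$ and $f^*=1\{m>1/2\}$. The excess risk of a predictor $f$ is

$$R(f)=P\big[(Y-f(X))^2-(Y-f^*(X))^2\big]=\begin{cases}P(f-m)^2,&q=2,\\ P\big[|2m-1|\,1\{f\ne f^*\}\big],&q=1.\end{cases}\tag{2.1}$$

For a nonrandom graph $G$ on $\{1,\dots,n\}$, let $\Gamma(S)$ be the set $S$ together with its neighbors. We call $G$ a *dependency graph* if $Z_S=(Z_j)_{j\in S}$ is independent of $Z_V$ whenever $V\cap\Gamma(S)=\emptyset$. Let $d$ be a known upper bound on $\max_j|\Gamma(\{j\})|$, and put

$$\nu=n/d.$$

Dependent pairs have $d=2$, and a moving average of order $l$ has $d=2l+1$.

A *learner* $A$ is any measurable rule that turns a sample into a predictor. Its learning curve is

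$$r_A(N)=E\,R(A(Z_T)),$$

where $T$ consists of $N$ indices drawn without replacement, independently of the data.

When $G$ is known, the analogue of MCV is simple. Fit each learner on a random set $T$ of size $\lfloor\nu/2\rfloor$, discard $\Gamma(T)$, and select the fit with the smallest squared error on the remaining observations.

When $G$ is hidden, we proceed as follows. A *candidate* is a pair $(A,N)$ with $1\le N\le\nu/6$. Put $p=N/\nu$, so that $p=d/g$ when the data are split into $g=n/N$ subgroups. Let $T_1,T_2,T_3$ be the first three blocks of length $N$ in a uniform random permutation of the indices. Put $f_b=A(Z_{T_b})$ and define, pointwise,

$$F=\operatorname{median}(f_1,f_2,f_3),\qquad \Delta=\max_bf_b-\min_bf_b.$$

The score of the candidate is

$$P_n(Y-F(X))^2+\Lambda,\qquad \Lambda=46\,p\,P_n\Delta+8p^2.\tag{2.2}$$

Given a finite list of candidates, *median partitioned validation* (MPV) returns the median $\hat F$ of a candidate with the smallest score. Unlike PCV, it draws the subgroups at random, validates on the whole sample and does no rescaling.

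## 3. Results

We use the following assumptions.

(A.1) Either the $Z_j$ are identically distributed (random design), or the $X_j$ are nonrandom (fixed design).

(A.2) The observations have a dependency graph with $|\Gamma(\{j\})|\le d$ for all $j$.

Nothing is assumed about the smoothness of $m$ or the stability of the learners. The letters $C$ and $c$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

The first result says that $\Lambda$ bounds the leakage.

**THEOREM 1.** *Assume* (A.1) *and* (A.2), *and fix a candidate. Let $h(z,y')$ be measurable, bounded by 1 in absolute value and 2-Lipschitz in $y'\in[0,1]$. Write $h_f(z)=h(z,f(x))$ for $z=(x,y)$. For $t>0$ and $0<u\le1/8$, with probability at least $1-11e^{-t}$,*

$$|P_nh_F-Ph_F|\le\Lambda+uPh_F^2+\frac{6t}{u\nu}.\tag{3.1}$$

**THEOREM 2.** *Assume* (A.1) *and* (A.2). *For any candidates $(A_k,N_k)$, $k=1,\dots,M$, with $M\ge2$, MPV satisfies*

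$$E\,R(\hat F)\le\min_k\left\{5r_{A_k}(N_k)+C\Big(\frac{N_k}{\nu}\Big)^q\right\}+C\Big(\frac{\log M}{\nu}\Big)^{q/2}.\tag{3.2}$$

The term $(N_k/\nu)^q$ has no counterpart for independent data. The next theorem shows that it cannot be avoided.

Let $\psi:[1,\infty)\to(0,1]$ be nonincreasing, with $\psi(1)=1$ and $x^{q/2}\psi(x)$ nondecreasing. The last condition says that $\psi$ decreases no faster than $1/x$ in regression and $x^{-1/2}$ in classification. Let $N_*\in[1,\nu]$ be the unique solution of

$$\psi(N_*)=(N_*/\nu)^q.$$

Take the covariates in $[0,1]$. For a list $\mathcal A$ of $M$ learners, let $\mathcal P(\mathcal A)$ consist of all joint laws with random design, each paired with a graph satisfying (A.2), under which some $A\in\mathcal A$ has $r_A(N)\le\psi(N)$ for all $N\le\nu$. Define

$$\mathcal R_{\rm hidden}=\sup_{\mathcal A}\ \inf_{\hat f}\ \sup_{\mathcal P(\mathcal A)}E\,R(\hat f).$$

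The infimum is over all randomized estimators. They may depend on $\mathcal A$, $\psi$, $n$ and $d$, and they need not return one of the fits. Define $\mathcal R_{\rm known}$ in the same way, with $\hat f$ also allowed to depend on the graph.

**THEOREM 3.** *There is an absolute constant $\nu_0$ such that, if $d\ge2$, $\nu\ge\nu_0$ and $2\le M\le e^\nu$, then for every $\psi$ as above,*

$$\mathcal R_{\rm known}\asymp\psi(\nu)+\Big(\frac{\log M}{\nu}\Big)^{q/2},\tag{3.3}$$

$$\mathcal R_{\rm hidden}\asymp\psi(N_*)+\Big(\frac{\log M}{\nu}\Big)^{q/2}.\tag{3.4}$$

*The rate* (3.4) *is attained, without knowledge of $\psi$, by MPV applied to all candidates $(A,N)$ with $A\in\mathcal A$.*

The main term of the lower bound comes from the following result, which also holds for the equally spaced design.

**THEOREM 4.** *There are absolute constants $L_0\ge6$, $C_0\ge1$ and $c_0>0$ with the following property. Let $d\ge2$, let $J$ be an integer with $1\le J\le\nu/L_0$, and let $0<\rho\le J/\nu$. For random design on $[0,1]$, and also for the fixed design $X_j=j/n$, there are learners $A_\theta$ and families $\mathcal Q_\theta$ of joint laws satisfying* (A.2), *$\theta=\pm1$, such that:*

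(i) *under every law in $\mathcal Q_\theta$, $r_{A_\theta}(N)\le C_0\rho^q\min(1,J/N)^{q/2}$ for all $N\le\nu$;*

(ii) *every estimator that is not given the graph has $E\,R(\hat f)\ge c_0\rho^q$ under some law in $\mathcal Q_{+1}\cup\mathcal Q_{-1}$.*

The upper bound extends to time series whose order has been lost. For an ordering of the observations, let $\beta(k)$ be the largest total variation distance, over $i$, between the joint law of $(Z_j)_{j\le i}$ and $(Z_j)_{j\ge i+k}$ and the product of their laws.

**COROLLARY 1.** *Assume* (A.1), *and let $\beta$ refer to any nonrandom ordering, which need not be known. If MPV is run with $d=2l+1$, then* (3.2) *holds with $\log M$ replaced by $\log(Mn)$ and with $CMn^2\beta(l+1)$ added to the right side.*

REMARK 3.1. For $\psi(x)=x^{-a}$, $0<a\le q/2$, and fixed $M$, the two rates are $\nu^{-a}$ and $\nu^{-qa/(q+a)}$. The number of subgroups that balances (3.2) is $g\asymp d\,\nu^{a/(q+a)}$. Some cases follow.

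| Problem | Graph known | Graph hidden |
|---|---|---|
| Regression, $a=1$ | $\nu^{-1}$ | $\nu^{-2/3}$ |
| Regression, $a=4/5$ | $\nu^{-4/5}$ | $\nu^{-4/7}$ |
| Classification, $a=1/2$ | $\nu^{-1/2}$ | $\nu^{-1/3}$ |

Thus, already for $d=2$, two models can each be estimable at the rate $n^{-a}$ while their union is not.

REMARK 3.2. No method satisfies an oracle inequality of the usual form

$$E\,R(\hat f)\le B\min_kr_{A_k}(\lfloor b\nu\rfloor)+o(1),$$

uniformly over pairs of learners and laws with hidden dependent pairs, for any fixed $B$ and $b\in(0,1]$. To see this, take $J=\lfloor\nu/L\rfloor$ and $\rho=J/\nu$ in Theorem 4, with $L$ fixed and large. The first term on the right is then eventually at most $c_0\rho^q/2$, while $\rho\to1/L$.

REMARK 3.3. A single fit may share information with a fraction $p$ of the validation points, and by memorizing them it can lower its score by an amount of order $p$. The median always lies between the other two fits. Its leakage is therefore of order $p$ times their disagreement. In regression a learner with risk $r$ has disagreement of order at most $\sqrt r+p$, and this produces the term $p^2$ in (3.2).

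REMARK 3.4. The lower bounds are worst cases over lists of learners, and the least favorable lists depend on $n$, $d$ and $\psi$. They do not exclude faster rates for a particular family, such as kernel estimators indexed by a bandwidth. The regression example has unequal error variances. The constants in (2.2) are those given by the proof and have not been tuned for practical use.

## 4. An example

This section constructs the laws and learners of Theorem 4. In regression, $m-1/2$ is a step function that is either even ($\theta=1$) or odd ($\theta=-1$) about the middle of the interval, apart from some unused points. Observations on the left are precise and those on the right are noisy. Each learner estimates the left half and reflects it. Hidden dependence between the two sides makes it impossible to tell which reflection is correct.

Take $L_0$ to be an integer, and put

$$d_0=\lfloor d/2\rfloor,\qquad K=\lfloor n/(2d_0)\rfloor,\qquad L=\lfloor K/J\rfloor.$$

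Then $L\ge L_0$, $\rho\le1/4$ and $\rho L\le\rho K/J\le3/2$. For an angle $\phi$ and signs $v,s\in\{-1,1\}$, define

$$W_{\theta,\phi}(v,s)=\frac14\left\{1+\operatorname{Re}\left[e^{-\mathrm i\phi}\Big(\rho+\frac{\mathrm iv}2\Big)\Big(1+\frac{\mathrm i\theta s}2\Big)\right]\right\}.\tag{4.1}$$

The quantity in square brackets has modulus at most $5/8$, so the four weights are positive. Their sum is $z(\phi)=1+\rho\cos\phi$. Under the probability distribution $W_{\theta,\phi}/z(\phi)$,

$$Ev=\mu(\phi):=\frac{\sin\phi}{2z(\phi)},\qquad Es=\theta\rho\,\mu(\phi),\qquad|\mu(\phi)|\le\frac23.\tag{4.2}$$

There are $J$ left cells $I_c$ and $J$ right cells $I_c'$. A law in $\mathcal Q_\theta$ is specified by angles $\phi_1,\dots,\phi_J$ and by an allocation $\sigma$ of indices to labeled clusters. The clusters are independent. A cluster of type $c$ has $d_0$ observations in $I_c$ and $d_0$ in $I'_c$, and it draws one pair $(v,s)$ from $W_{\theta,\phi_c}/z(\phi_c)$.

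The right responses of a cluster equal $(1+s)/2$. Its left responses equal $(1+\rho v)/2$ in regression. In classification they equal $B(1+v)/2$, where $B$ is an independent Bernoulli$(1/2)$ variable attached to the cluster. The covariates are arranged as follows.

*Fixed design.* The left cells are consecutive blocks of $d_0L$ design points, starting from the left end. The right cells are their images under $j\mapsto n+1-j$. The allocation $\sigma$ divides each $I_c\cup I_c'$ into $L$ clusters of type $c$. The cells contain $2d_0LJ\ge n/2$ points, and all other responses are 0.

*Random design.* Let $I_c=[(c-1)/(2J),\,c/(2J))$ and $I_c'=1-I_c$. The allocation $\sigma$ forms $K$ clusters, each with two halves of size $d_0$, and leaves fewer than $2d_0$ indices over. Each cluster takes type $c$ with probability $z(\phi_c)/\sum_{c'}z(\phi_{c'})$, which is at least $3/(5J)$. A fair coin decides which half goes to the left, and the covariates are independent and uniform in their cells. All these observations have the same law $P$. The leftover observations are copies of one further independent draw from $P$.

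In both designs (A.2) holds and $P(X\in I_c)\ge1/(4J)$. Write $\mu_c=\mu(\phi_c)$. On $I_c'$ we have $m=(1+\theta\rho\mu_c)/2$. On $I_c$ we have $m=(1+\rho\mu_c)/2$ in regression, and $m=(1+\mu_c)/4<1/2$ in classification.

For a left observation, put $U=(2Y-1)/\rho$ in regression and $U=4Y-1$ in classification. Then $|U|\le3$ and $E(U\mid X\in I_c)=\mu_c$. Let $\hat\mu_c$ be the average of $U$ over the training points in $I_c$, truncated to $[-1,1]$, with $\hat\mu_c=0$ if there are none.

In regression, $A_\theta$ predicts $(1+\rho\hat\mu_c)/2$ on $I_c$ and $(1+\theta\rho\hat\mu_c)/2$ on $I_c'$. In classification it predicts 0 on $I_c$ and $1\{\theta\hat\mu_c>0\}$ on $I'_c$. Outside the cells it predicts 0.

## 5. Proofs

Throughout, $\tau=t/\nu$. We begin with two concentration inequalities. The first uses only the randomness of the subgroups.

**LEMMA 1.** *Let $w_1,\dots,w_n\in[0,1]$ be fixed, and let $T$ be a uniform random subset of size $N$ of a fixed set of at least $n/2$ indices. With probability at least $1-e^{-t}$,*

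$$\frac1n\sum_{j\in\Gamma(T)}w_j\le\frac{4p}n\sum_{j=1}^nw_j+\tau.$$

PROOF. Put $\alpha_i=d^{-1}\sum_{j\in\Gamma(\{i\})}w_j\in[0,1]$. Then $\sum_i\alpha_i\le\sum_jw_j$ and $\sum_{j\in\Gamma(T)}w_j\le d\sum_{i\in T}\alpha_i$. By Theorem 4 of Hoeffding (1963), the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Since $e^x\le1+2x$ on $[0,1]$,

$$E\exp\Big(\sum_{i\in T}\alpha_i\Big)\le\exp\Big(\frac{4N}n\sum_jw_j\Big).$$

Markov's inequality completes the proof. □

**LEMMA 2.** *Assume* (A.2), *and let $S,V$ be fixed sets with $V\cap\Gamma(S)=\emptyset$. For $j\in V$, let $\xi_j$ be a function of $(Z_j,Z_S)$ with $|\xi_j|\le1$. For $0<u\le1$, with probability at least $1-e^{-t}$,*

$$\frac1n\sum_{j\in V}(\xi_j-P_j\xi_j)\le\frac un\sum_{j\in V}P_j\xi_j^2+\frac\tau u,$$

*where $P_j$ integrates over $Z_j$ only.*

PROOF. Condition on $Z_S$, which does not change the law of $Z_V$. The graph has degree less than $d$, so $V$ splits into $d$ possibly empty classes with no edge inside a class. Within a class the $\xi_j$ are independent. Put $\zeta_j=u(\xi_j-P_j\xi_j)-u^2P_j\xi_j^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $Ee^{\zeta_j}\le1$. Hölder's inequality over the classes gives $E\exp(d^{-1}\sum_{j\in V}\zeta_j)\le1$. Now apply Markov's inequality. □

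PROOF OF THEOREM 1. Write $\Gamma_b=\Gamma(T_b)$, so that $|\Gamma_b|\le pn$. Partition the indices into

$$V_0=(\Gamma_1\cup\Gamma_2\cup\Gamma_3)^c,\quad V_1=(\Gamma_2\cup\Gamma_3)\setminus\Gamma_1,\quad V_2=\Gamma_1\setminus\Gamma_2,\quad V_3=\Gamma_1\cap\Gamma_2.$$

Put $f_0=F$. For $b=0,1,2$, the set $V_b$ contains no index used to compute $f_b$ and no neighbor of one. We shall replace $F$ by $f_b$ on $V_b$. The costs of doing so are

$$D=\frac1n\sum_{b=1}^2\sum_{j\in V_b}|F-f_b|(X_j),\qquad\bar D=\frac1n\sum_{b=1}^2\sum_{j\in V_b}P_j|F-f_b|.$$

Let $\delta_i$ be the absolute difference of the two fits other than $f_i$, for $i=1,2,3$. Then $\delta_1+\delta_2+\delta_3=2\Delta$. The median lies between any two fits, so $|F-f_b|\le\delta_i$ whenever $i\ne b$. For $b=1,2$, every $j\in V_b$ belongs to some $\Gamma_i$ with $i\ne b$.

Given the data and the two subgroups other than $T_i$, the numbers $\delta_i(X_j)$ are fixed, and $T_i$ is a uniform subset of $n-2N\ge n/2$ indices. Three applications of Lemma 1 therefore give

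$$D\le\frac1n\sum_{i=1}^3\sum_{j\in\Gamma_i}\delta_i(X_j)\le8pP_n\Delta+3\tau.\tag{5.1}$$

A fourth application, to $T_2$ with $w_j=1\{j\in\Gamma_1\}$, gives

$$|V_3|/n\le4p^2+\tau.\tag{5.2}$$

For fixed design, $\bar D=D$. For random design, $\bar D\le3pP\Delta$. In that case condition on the subgroups and apply Lemma 2 on $V_0$, with $\xi_j=-\Delta(X_j)$ and $u=1/2$. Since $\Delta^2\le\Delta$ and $|V_0|\ge n/2$, this gives $P\Delta\le4P_n\Delta+8\tau$. As $p\le1/6$, in both designs

$$\bar D\le12pP_n\Delta+4\tau.\tag{5.3}$$

Finally, given the subgroups, apply Lemma 2 to $\pm h_{f_b}(Z_j)$ on $V_b$, for $b=0,1,2$. We have $|h_{f_b}-h_F|\le2|F-f_b|$ and $h_{f_b}^2\le h_F^2+4|F-f_b|$. Hence

$$|P_nh_F-Ph_F|\le u(Ph_F^2+4\bar D)+\frac{3\tau}u+2D+2\bar D+\frac{2|V_3|}n.$$

By (5.1) through (5.3) and $u\le1/8$, the right side is at most

$$uPh_F^2+46pP_n\Delta+8p^2+18\tau+3\tau/u,$$

which implies (3.1). At most 11 exceptional events were used, each of probability at most $e^{-t}$. □

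PROOF OF THEOREM 2. Take $h(z,y')=(y-y')^2-(y-f^*(x))^2$, so that $Ph_f=R(f)$. The selector minimizes $P_nh_{F_k}+\Lambda_k$. Fix $k$ and $u\le1/8$. Applying (3.1) to all candidates, we find that with probability at least $1-11Me^{-t}$,

$$R(\hat F)-uPh_{\hat F}^2\le R(F_k)+uPh_{F_k}^2+2\Lambda_k+\frac{12t}{u\nu}.\tag{5.4}$$

Integrating the tail bound, (5.4) holds in expectation with $t$ replaced by $1+\log(11M)$.

Write $r=r_{A_k}(N_k)$ and $p=N_k/\nu$. At each $x$, at least two of the three fits are as far from $f^*(x)$ as their median is. By (2.1), $E\,R(F_k)\le3r/2$.

In classification, $h^2\le1$ and $\Lambda_k\le48p$. We may assume $\log M\le\nu$, since $R\le1$. The choice $u=\min\{1/8,(\log M/\nu)^{1/2}\}$ gives (3.2).

In regression, $Ph_f^2\le4R(f)$, and $u=1/8$ gives

$$E\,R(\hat F)\le\tfrac92r+4E\Lambda_k+C(\log M)/\nu.$$

Given the subgroups, $Z_j$ is independent of $f_b$ for $j\notin\Gamma_b$. Therefore

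$$EP_n|f_b-m|\le EP|f_b-m|+p\le\sqrt r+p.\tag{5.5}$$

Since $\Delta\le\sum_{b=1}^3|f_b-m|$, we obtain $E\Lambda_k\le138p\sqrt r+146p^2\le r/8+Cp^2$. This proves (3.2). □

PROOF OF COROLLARY 1. Join two indices when they are at most $l$ apart in the ordering. Lemma 1 holds for this graph, and independence was used only in Lemma 2 and (5.5).

Let $V'$ be one color class in Lemma 2. Split $S\cup V'$ into maximal runs whose successive members are at most $l$ apart. Each member of $V'$ is a run by itself. By induction, the joint law of the runs is within $n\beta(l+1)$ in total variation of the product of their laws, and the same holds for the runs of $S$ alone. So the law of $(Z_S,Z_{V'})$ is within $2n\beta(l+1)$ of the law under which $Z_S$ and the $Z_j$, $j\in V'$, are mutually independent.

Apply the exponential bound of Lemma 2 to each class separately and add the results. The lemma then holds with exceptional probability $d\{e^{-t}+2n\beta(l+1)\}$. With $t=\log(11Mn^2)$, inequality (5.4) fails with probability at most $1/n+22Mn^2\beta(l+1)$, and its left side never exceeds 1. The right side of (5.5) increases by at most $2n\beta(l+1)$. The rest of the proof of Theorem 2 is unchanged. □

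The lower bound rests on the following identity.

**LEMMA 3.** *For integers $0\le k,k'\le L'$, let*

$$H_\theta(L',k,k')=\int_0^{2\pi}\sum\prod_{i=1}^{L'}W_{\theta,\phi}(v_i,s_i)\,d\phi,$$

*where the sum is over all sign sequences in which exactly $k$ of the $v_i$ and $k'$ of the $s_i$ equal 1. Then $H_{+1}=H_{-1}$.*

PROOF. For real $x$ and $y$, (4.1) gives

$$\sum_{k,k'}H_\theta(L',k,k')x^ky^{k'}=4^{-L'}\int_0^{2\pi}\Big\{(1+x)(1+y)+\operatorname{Re}\big[e^{-\mathrm i\phi}\zeta\eta_\theta\big]\Big\}^{L'}d\phi,$$

where $\zeta=(1+x)\rho+\mathrm i(x-1)/2$ and $\eta_\theta=1+y+\mathrm i\theta(y-1)/2$. By rotation invariance, the integral depends on $\zeta\eta_\theta$ only through its modulus. The numbers $\eta_{+1}$ and $\eta_{-1}$ are conjugate, so the two polynomials coincide. □

Say that $f$ is *on the wrong side* at $x$ if $f(x)>1/2>m(x)$ or $f(x)\le1/2<m(x)$. At such a point the integrand on the right of (2.1) is at least

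$$|2m(x)-1|^q/4.\tag{5.6}$$

PROOF OF THEOREM 4. We first prove (i). Fix a law in $\mathcal Q_\theta$ and a random training set $T$ of size $N\le\nu$. Two distinct indices both lie in $T$ with probability at most $(N/n)^2$. So for centered variables $\xi_j=\xi_j(Z_j)$, (A.2) gives

$$E\Big(\sum_{j\in T}\xi_j\Big)^2\le\frac Nn\Big(1+\frac{dN}n\Big)\sum_jE\xi_j^2\le\frac{2N}n\sum_jE\xi_j^2.\tag{5.7}$$

The number $n_c$ of training points in $I_c$ has mean $\lambda\ge N/(4J)$. Its variance is at most $2\lambda$, by (5.7) for random design and by the hypergeometric formula for fixed design. Also by (5.7), the sum of $U-\mu_c$ over these points has second moment at most $18\lambda$. Treating the event $n_c<\lambda/2$ by Chebyshev's inequality, we get

$$E(\hat\mu_c-\mu_c)^2\le\min\Big(4,\ \frac{72}\lambda+\frac{32}\lambda\Big)\le416\min(1,J/N).$$

On $I_c\cup I_c'$, the integrand of the excess risk of $A_\theta$ is at most $(\rho|\hat\mu_c-\mu_c|)^q$. Jensen's inequality now gives (i).

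To prove (ii), we bound a Bayes risk. Let $\theta$, $\sigma$ and the vector of angles be independent, with $\theta$ and $\sigma$ uniform. Give the angles a density on $[0,2\pi)^J$ proportional to

$$\prod_cz(\phi_c)^L\quad\text{(fixed design)},\qquad\Big(\sum_cz(\phi_c)\Big)^K\quad\text{(random design)}.\tag{5.8}$$

*Step 1: the leftover observations.* For random design, let $P^\circ$ be the law under which $X$ is uniform on $(1/2,1]$ and $Y$ is an independent Bernoulli$(1/2)$ variable. Under every parameter value, $X$ has density at least $3/5$ on that interval, and each value of $Y$ has conditional probability at least $5/12$ there. Hence $P\ge P^\circ/4$. The Bayes risk is thus at least one quarter of its value when the leftover draw is taken from $P^\circ$, with the loss $R$ unchanged. We make this replacement.

*Step 2: the data carry no information on $\theta$.* Let $L_c$ be the number of clusters of type $c$. Let $k_c$ and $k_c'$ be the numbers of these with $v=1$ and with $s=1$. Put $\Sigma=(L_c,k_c,k'_c)_{c\le J}$.

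The density (5.8) cancels the normalizing constants in the likelihood. So, given $\theta$, the probability of a value of $\Sigma$ is proportional to $\prod_cH_\theta(L_c,k_c,k'_c)$, multiplied for random design by $K!/\prod_cL_c!$. By Lemma 3, the law of $\Sigma$ does not depend on $\theta$.

Because $\sigma$ is uniform, the half-clusters occupy uniformly random disjoint sets of indices (within their own cells, for fixed design). The conditional law of the data therefore depends on the cluster draws only through the number of half-clusters of each side, type and sign. These numbers are determined by $\Sigma$. It follows that the joint law of $\Sigma$, the data and any estimator $\hat f$ does not depend on $\theta$.

*Step 3: the sign of $\mu_c$ is often determined by $\Sigma$.* Given the other angles, the ratio of the largest to the smallest value of the density of $\phi_c$ is at most

$$\exp\left\{\frac{2\rho K}{J(1-\rho)}\right\}\le e^4.$$

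Thus $|\sin\phi_c|\ge1/2$, and hence $|\mu_c|\ge1/5$, with probability at least $\kappa=2e^{-4}/3$.

Let $\bar v_c$ be the average of $v$ over the clusters of type $c$, taken as 0 if there are none. It is a function of $\Sigma$. Given the parameters, $L_c$ either equals $L$ or is binomial with mean at least $3L/5$. By Chebyshev's inequality, the event $B_c=\{|\bar v_c-\mu_c|>1/20\}$ has probability at most $C/L$. Choose $L_0$ so that this is at most $\kappa/8$.

The event $E_c=\{|\bar v_c|\ge3/20\}$ then has probability at least $7\kappa/8$. On $E_c\setminus B_c$ we have $|\mu_c|\ge1/10$, and $\mu_c$ has the sign of $\bar v_c$.

*Step 4: the risk.* Fix $x\in I_c'$. Let $\hat s=1$ if $\hat f(x)>1/2$ and $\hat s=-1$ otherwise. By Step 2, $\theta$ is independent of $(\Sigma,\hat s)$, so

$$\Pr\big(E_c,\ \hat s\ne\theta\operatorname{sign}\bar v_c\big)=\tfrac12\Pr(E_c)\ge7\kappa/16.$$

Remove $B_c$ from this event. With probability at least $\kappa/4$, the estimator is on the wrong side at $x$ and $|2m(x)-1|\ge\rho/10$.

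For fixed design the right cells contain at least $n/4$ points. For random design the density of $X$ is always at least $3/5$ on $(1/2,1]$. Integrating (5.6) over the right cells shows that the Bayes risk is at least $c_0\rho^q$, which proves (ii). □

PROOF OF THEOREM 3. The conditions on $\psi$ give $\psi(x)\le(x'/x)^{q/2}\psi(x')$ for $x\le x'$. In particular $\psi$ is continuous, $\psi(x)\ge x^{-q/2}$, and

$$N_*\ge\nu^{2/3},\qquad\psi(N_*)\ge\nu^{-q/3}.\tag{5.9}$$

Take $\nu_0=L_0^{3/2}$, so that $N_*\ge L_0\ge6$.

*Upper bounds.* For a hidden graph, apply Theorem 2 to the list of at most $M\nu$ candidates. Evaluate the minimum at a learner with $r_A\le\psi$ and at $N=\lfloor N_*/6\rfloor\ge N_*/12$. This gives

$$E\,R(\hat F)\le C\psi(N_*)+C\{\log(M\nu)/\nu\}^{q/2}.$$

By (5.9), the contribution of $\log\nu$ is at most $C\psi(N_*)$.

For a known graph, use the analogue of MCV in Section 2. Its validation set $V$ has at least $n/2$ points. By Lemma 2, for each fit $f$, the average of $h_f$ over $V$ is within $uPh_f^2+2\tau/u$ of $R(f)$ with probability at least $1-2e^{-t}$. The argument for Theorem 2, with $\Lambda=0$, gives the bound $C\psi(\lfloor\nu/2\rfloor)+C(\log M/\nu)^{q/2}$. Finally, $\psi(\lfloor\nu/2\rfloor)\le4\psi(\nu)$.

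*Lower bound for a known graph.* This is a standard hypercube argument; compare Tsybakov (2003). Let the data consist of $K'=\lceil\nu\rceil$ independent draws, each repeated at most $d$ times in a fixed pattern. Let $X$ be uniform on $[0,1]$, and let $Y$ be binary with $m=(1+\rho\omega_c)/2$ on the $c$th of $J$ equal intervals, where $\omega\in\{-1,1\}^J$.

Suppose that $\rho^2\le\min\{1/4,J/(6K')\}$. Two laws which differ in one $\omega_c$ have Kullback–Leibler divergence at most $3K'\rho^2/J\le1/2$, and hence total variation distance at most $1/2$. For uniform $\omega$, any estimator is then on the wrong side at each $x$ with probability at least $1/4$. By (5.6), its Bayes risk is at least $\rho^q/16$.

We use this twice, repeating learners if necessary to obtain a list of length $M$.

First take $J=\lfloor\log_2M\rfloor$ and $\rho^2=\min\{1/4,J/(6K')\}$. For each $\omega$, include the learner that always returns the corresponding $f^*$. The resulting bound is $c(\log M/\nu)^{q/2}$.

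Next take $J=2K'$ and $\rho=\psi(\nu)^{1/q}/2$. The learner that always returns the constant $1/2$ in regression, or 0 in classification, has risk at most $\psi(\nu)\le\psi(N)$ for $N\le\nu$. The resulting bound is $c\psi(\nu)$. This proves (3.3).

*Lower bound for a hidden graph.* Since $\mathcal R_{\rm hidden}\ge\mathcal R_{\rm known}$, only the term $\psi(N_*)$ remains. Apply Theorem 4 for random design, with $J=\lfloor N_*/L_0\rfloor$ and $\rho=J/(C_0\nu)$. Then

$$C_0\rho^q\le(N_*/\nu)^q=\psi(N_*)\le\psi(J).$$

By (i) and the two monotonicity conditions on $\psi$, under every law in $\mathcal Q_\theta$,

$$r_{A_\theta}(N)\le\psi(J)\min(1,J/N)^{q/2}\le\psi(N)\qquad\text{for all }N\le\nu.$$

Both families therefore lie in $\mathcal P(\mathcal A)$ for any list containing $A_{+1}$ and $A_{-1}$. By (ii) and $J\ge N_*/(2L_0)$, we conclude that $\mathcal R_{\rm hidden}\ge c_0\rho^q\ge c\psi(N_*)$. This proves (3.4). □

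## REFERENCES

ÁSGEIRSSON, L. (1937). Über eine Mittelwertseigenschaft von Lösungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. *Math. Ann.* **113** 321–346.

BALKUS, S. V., LAITH, H. and HEJAZI, N. S. (2026). On the use of cross-fitting in causal machine learning with correlated units. arXiv:2601.10899.

BARNES, M. and DUBRAWSKI, A. (2019). On the interaction effects between prediction and clustering. In *Proc. AISTATS*. arXiv:1807.06713.

BURMAN, P., CHOW, E. and NOLAN, D. (1994). A cross-validatory method for dependent data. *Biometrika* **81** 351–358.

CHU, C.-K. and MARRON, J. S. (1991). Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.* **19** 1906–1918.

DE BRABANTER, K., CAO, F., GIJBELS, I. and OPSOMER, J. (2018). Local polynomial regression with correlated errors in random design and unknown correlation structure. *Biometrika* **105** 681–690.

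DEGROOT, M. H., FEDER, P. I. and GOEL, P. K. (1971). Matchmaking. *Ann. Math. Statist.* **42** 578–593.

GYÖRFI, L., KOHLER, M., KRZYŻAK, A. and WALK, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

HALL, P., LAHIRI, S. N. and POLZEHL, J. (1995). On bandwidth choice in nonparametric regression with both short- and long-range dependent errors. *Ann. Statist.* **23** 1921–1936.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

JANSON, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24** 234–248.

LEUNG, M. P. (2022). Dependence-robust inference using resampled statistics. *J. Appl. Econometrics* **37** 270–285.

MARRON, J. S. (1987). Partitioned cross-validation. *Econometric Rev.* **6** 271–284.

NISSIM, K., RASKHODNIKOVA, S. and SMITH, A. (2007). Smooth sensitivity and sampling in private data analysis. In *Proc. 39th ACM Symposium on Theory of Computing* 75–84.

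RABINOWICZ, A. and ROSSET, S. (2022). Cross-validation for correlated data. *J. Amer. Statist. Assoc.* **117** 718–731.

TSYBAKOV, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines. Lecture Notes in Comput. Sci.* **2777** 303–313. Springer, Berlin.

VAN DER VAART, A. W., DUDOIT, S. and VAN DER LAAN, M. J. (2006). Oracle inequalities for multi-fold cross validation. *Statist. Decisions* **24** 351–371.

YOUNG, R. (2026). Memorization justifies spatial cross-validation: A minimax theory of fold geometry under dependence. arXiv:2612.07170.
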